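# Minimax list size in periodic nonparametric regression with any proportion of outliers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When most observations may be arbitrary outliers, a regression function can only be estimated through a list of candidate curves. For periodic functions under uniform design, we find the logarithm of the minimax list size, up to constants, for every smoothness class defined by a rate of trigonometric approximation. The result holds for large samples and for accuracies above a constant multiple of the noise level. As the noise vanishes, lists of bounded size are consistent if and only if the class satisfies Beurling's quasianalyticity condition.

## 1. Introduction

Robust smoothers protect a nonparametric regression estimate from outlying observations, see for example Härdle and Gasser (1984) and Hall and Jones (1990). Zhao and Ma (2016) tune such a smoother so that a band around the fitted curve contains all but a proportion $q$ of the data. They call an outlier any observation that departs from the regression relation of interest, and they suggest that every $q\in(0,1)$ can be handled. Their theory assumes symmetric errors, so that the outliers remain centered on the curve, and they leave leverage points and multivariate covariates open. Minimax rates under arbitrary outliers have since been studied by Du et al. (2018), Gao (2020) and Li and Neykov (2026), in each case with the outliers in the minority.

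Once $q\ge 1/2$, the outliers can form a second regression curve that is as well supported as the first. The accepted remedy is to report a list of estimates, one of which is accurate (Balcan et al., 2008; Charikar et al., 2017). In linear regression with a suitable design, a list of size $O\{1/(1-q)\}$ is enough (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Curve fitting is harder. For polynomials of degree $D$ with bounded errors, Arora and Khot (2003) found data that admit $\exp(D^{1/2-o(1)})$ well separated fits, see also Kane et al. (2017). To our knowledge, the correct list size has not been determined even for polynomials, and there is no general theory for nonparametric classes.

The difficulty is that two curves can be spliced wherever they run close together, so that a few curves generate many. We show that the list size is governed by the distance needed for a splice. Let $D(u)$ be the trigonometric degree that approximates the class within $u$, let $\sigma$ be the noise level and let $\delta$ be the desired accuracy. This distance is
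$$\ell=\int_\sigma^\delta\frac{du}{uD(u)} .$$
With $d$ covariates and unrestricted outliers, the logarithm of the minimax list size is of order $q\ell^{-d}$, up to an additive constant and a constant factor in $\delta$. We assume a periodic regression function, a uniform design, a large enough sample, and a ratio $\delta/\sigma$ above a constant. No regularity of $D(\cdot)$ is needed, so one formula covers trigonometric polynomials and analytic, Gevrey and Hölder classes.

We also show exactly when every $q$ can be handled with a short list. As $\sigma\to0$ and $n\to\infty$, a list of $\lfloor 1/(1-q)\rfloor$ curves is consistent if the class is quasianalytic in the sense of Beurling. Otherwise no list of bounded size is consistent. Finally, our estimator pays less for outliers that lie farther from the true curve. If the outliers do not concentrate along the curve, a bounded list attains error of order $\sigma$ for Hölder smoothness $\beta>d$, and this fails for $\beta<d$.

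## 2. Robust list estimator and implementation

Let $P_m$ be the law of $(X,Y)$ when $Y=m(X)+\sigma\epsilon$, where $X$ is uniform on $[0,1)^d$ and $\epsilon$ is independent of $X$. We observe $n\ge 6$ independent pairs $(X_i,Y_i)$ from the contamination model of Huber (1964),
$$P=(1-q)P_m+qQ, \tag{1}$$
where $Q$ is unknown. Let $O$ be the unobserved set of indices drawn from $Q$. We assume that the density of $X$ under $P$ is at most $\Lambda\in[1,\infty]$. The value $\Lambda=\infty$ means that $Q$ is unrestricted and may contain leverage points. The value $\Lambda=1$ means that only the responses are contaminated.

All regression functions are continuous and have period one in each coordinate, and $\|\cdot\|$ is the supremum norm. Let $\mathcal T_r$ be the space of real trigonometric polynomials of degree less than $r$ in each coordinate. For a sequence $E_1\ge E_2\ge\cdots$ in $[0,\infty]$, define
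$$\mathcal F=\{f:\operatorname{dist}(f,\mathcal T_r)\le E_r\text{ for all }r\ge1\},\qquad D(u)=\min\{r:E_r\le u\},$$
$$\ell(a,b)=\int_a^b\frac{du}{uD(u)}\quad(b>a),\qquad \ell(a,b)=0\quad(b\le a). \tag{2}$$

The estimator takes as input $\mathcal F$, $q$, a trimming parameter $k>0$ and a bound $L\ge1$ on the list size. It uses constants $\eta,c_*,\rho,B,\ell^*$, which are specified in Appendix A. The band of a function $f$ is the set $\{(x,y):|y-f(x)|<k\}$. A set of functions is $u$-separated if all its pairwise distances exceed $u$. The algorithm is as follows.

1. Let $N$ be the largest power of two with $N^d\le c_*n/\log n$. Divide $[0,1)^d$ into $N^d$ equal cubes, called bins.
2. Call $f\in\mathcal F$ feasible if, in every bin, its band contains at least $M=(1-2\eta)(1-q)n/N^d$ observations.
3. Set $v_0=ek$. Let $v_{j+1}$ be the smallest $v\ge e^2v_j$ with $\ell(k,v)\ge\rho\,\ell(k,v_j)$. Stop at the first $J$ with $\ell(k,v_J)\ge\ell^*$.
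4. Build a tree of feasible functions.

   (a) At level $J$, take a maximal $Bv_J$-separated set of feasible functions. Give each member a weight equal to the size of this set.

   (b) For a node $f$ at level $j+1$, take as its children a maximal $Bv_j$-separated set of feasible functions within $Bv_{j+1}$ of $f$. The weight of each child is the weight of $f$ times the number of children.
5. Report the nodes that have weight at most $L$ and have no child of weight at most $L$.

For measurability, the nodes are chosen greedily from a fixed countable dense subset of $\mathcal F$. A uniformly random descent of the tree visits a node with probability equal to the reciprocal of its weight, and it visits at most one reported node. Hence the list has at most $L$ members. Trees of nested packings are a familiar device in minimax estimation (Neykov, 2023; Li and Neykov, 2026). Here the data cannot decide among the branches, and our task is to count them.

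## 3. Minimax properties

We use the following conditions.

C1 The sequence $E_r$ is nonincreasing and tends to zero, and $m\in\mathcal F$.

C2 The outlier proportion satisfies $0<q\le q_0<1$. We write $L_0=\lfloor1/(1-q_0)\rfloor$.

C3 The noise level $\sigma$ is positive, and $\epsilon$ has a density of bounded variation.

C4 The trimming parameter satisfies $k\ge k_0\sigma$, where $k_0\ge1$ is a fixed number with $\operatorname{pr}(|\epsilon|<k_0)\ge1-\eta$.

Condition C3 requires neither symmetry nor moments, and it includes normal and Cauchy errors. The density is used only in the lower bounds. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $q_0$ and the law of $\epsilon$. In particular, they do not depend on $\mathcal F$. The upper bounds require
$$\frac n{\log n}\ge C\{\Lambda_*^2D(k)\}^d,\qquad \Lambda_*=\min\{\Lambda,\,1+\ell(k,\delta)^{-d}\}. \tag{3}$$
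For bounded $\Lambda$, this asks for a logarithmic number of observations for each coefficient needed to approximate $m$ within $k$. We now state the results and give all proofs in Appendix A.

**Theorem 1.** *Assume Conditions* C1, C2 *and* C4. *Let $\delta\ge ek$ and let* (3) *hold. With probability at least $1-1/n$ the following is true. If*
$$\log\frac L{L_0}\ge\frac Cn\sum_{i\in O}\ell\Big(k,\ \max\Big\{\delta,\frac{|Y_i-m(X_i)|}{C}\Big\}\Big)^{-d}, \tag{4}$$
*then the list contains a function $\widehat m$ with $\|\widehat m-m\|\le C\delta$.*

Theorem 1 charges each outlier separately, and the charge decreases with its distance from the curve. The algorithm does not use $\delta$. We next show that the bound cannot be improved in the worst case.

Let $L_n(\delta)$ be the smallest integer $L$ for which some procedure, possibly randomized, has the following property. It returns at most $L$ functions, and under every model (1) with $m\in\mathcal F$ and the given $\Lambda$, one of them is within $\delta$ of $m$ with probability at least $2/3$. The procedure may use $\mathcal F$, $q$, $\sigma$ and the law of $\epsilon$.

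**Theorem 2.** *Assume Conditions* C1–C3 *and $\delta\ge C\sigma$.*

(a) *If* (3) *holds with $\sigma$ in place of $k$, then*
$$L_n(C\delta)\le L_0\exp\{Cq\,\ell(\sigma,\delta)^{-d}\}.$$

(b) *If $\Lambda\ge4$, then for every $n$,*
$$L_n(c\delta)\ge\tfrac23\,2^{\lfloor cq\,\ell(\sigma,\delta)^{-d}\rfloor}.$$
*If $q>1/2$, this lower bound holds for every $\Lambda\ge1$, with $c$ depending also on $q$.*

Thus, when the outliers are in the majority, contamination of the responses alone produces the worst case. Theorem 2 is also informative for a minority of outliers with leverage. If $q_0<1/2$, then $L_0=1$, and up to constants a single estimate attains accuracy $\delta$ exactly when $\ell(\sigma,\delta)^d$ exceeds $q$. The lower bound is not special to the supremum norm. The proof gives a bound of the same exponential order for $L_1$ accuracy $cq\delta$.

We call a sequence of lists consistent if the distance from $m$ to the list tends to zero in probability, uniformly over the models (1) with $m\in\mathcal F$.

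**Theorem 3.** *Assume Conditions* C1 *and* C3. *Fix $\mathcal F$ and $q\in(0,1)$, and let $\sigma=\sigma_n\to0$ as $n\to\infty$. Suppose that $\Lambda\ge4$ or $q>1/2$. The following statements are equivalent.*

(a) *There are consistent lists of bounded size.*

(b) *There are consistent lists of size at most $\lfloor1/(1-q)\rfloor$.*

(c) *With $\log^+(1/0)=\infty$, we have $\sum_{r\ge1}r^{-2}\log^+(1/E_r)=\infty$.*

Statement (c) is Beurling's condition, under which two members of $\mathcal F$ that agree on a set of positive measure are equal (Koosis, 1988, Chapter VII). The size in (b) is optimal, because the data may be an equal mixture of $\lfloor1/(1-q)\rfloor$ constant regressions.

Hölder classes fail (c). However, the least favorable outliers follow the true curve closely, so it is natural to consider outliers that satisfy
$$Q\{|y-m(x)|\le u\}\le A_0u\quad\text{for all }u\ge\delta, \tag{5}$$
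with a constant $A_0\ge1$. This holds if the outlying responses have a bounded conditional density, or if they lie on finitely many fixed smooth surfaces that meet the graph of $m$ transversally. Define $L_n'$ as $L_n$, with the models restricted by (5).

**Theorem 4.** *Assume Conditions* C1–C3 *with $E_r=r^{-\beta}$, $\beta>0$. Let $\Lambda\ge4$ and $C\sigma\le\delta\le1$, and let* (3) *hold with $\sigma$ in place of $k$. The constants may depend also on $\beta$, $q$ and $A_0$.*

(a) *If $\beta>d$, then $L_n'(C\delta)\le C$.*

(b) *If $\beta<d$, then $\log L_n'(C\delta)\le C\delta^{1-d/\beta}$ and $\log L_n'(c\delta)\ge c\delta^{1-d/\beta}-2$.*

For example, take one covariate and a periodic function with a bounded second derivative. Under (5), any proportion $q<1$ of asymmetric outliers permits error of order $\sigma$ in large samples, with a list whose size does not depend on $\sigma$ or $n$.

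## 4. Examples

Table 1 evaluates (2) for four classes. In the comments below, $q$ is fixed, the outliers are unrestricted and $n$ satisfies (3).

**Table 1.** Order of $\ell(\sigma,\delta)$ for $\delta\ge e\sigma$. The last three rows assume $\delta\le1/e$.

| Class | $E_r$ | $\ell(\sigma,\delta)$ |
|---|---|---|
| Trigonometric polynomials $\mathcal T_D$ | $\infty$ for $r<D$, then $0$ | $D^{-1}\log(\delta/\sigma)$ |
| Analytic | $e^{-r}$ | $\log\{\log(1/\sigma)/\log(1/\delta)\}$ |
| Gevrey, $s>1$, with $\sigma\le\delta^2$ | $\exp(-r^{1/s})$ | $\{\log(1/\delta)\}^{1-s}$ |
| Hölder–Zygmund | $r^{-\beta}$ | $\delta^{1/\beta}$ |

For trigonometric polynomials, $\log L_n(\delta)$ is of order $\{D/\log(\delta/\sigma)\}^d$ throughout the range $C\le\log(\delta/\sigma)\le cD$. When $d=1$, an error equal to a large constant times the noise level therefore needs $\exp\{\Theta(D)\}$ candidates. This may be compared with the lower bound $\exp(D^{1/2-o(1)})$ of Arora and Khot (2003) for algebraic polynomials.

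For analytic functions, fix a small $\zeta>0$ and let $\sigma\to0$. The accuracy $\sigma^{1-\zeta}$ then needs a list of size $\exp\{\Theta(\zeta^{-d})\}$, which does not grow as $\sigma$ decreases.

For Gevrey classes with $\sigma\le\delta^2$ and small $\delta$, $\log L_n(\delta)$ is of order $\{\log(1/\delta)\}^{d(s-1)}$. Infinite differentiability is thus not enough for a bounded list.

For Hölder classes with small $\delta\ge C\sigma$, $\log L_n(\delta)$ is of order $\delta^{-d/\beta}$. This is the order of the metric entropy of a Hölder ball. On the logarithmic scale, the best list is then as long as a covering of the ball that ignores the data.

## 5. Discussion

Whether any proportion of outliers can be tolerated depends on how quickly two admissible curves can separate. The integral (2) measures this distance and determines the number of candidates.

Several restrictions remain. We assume periodicity and a uniform design, and the estimator uses the class and upper bounds on $q$ and $\sigma$. It relies on exhaustive search, and we make no claim of computational efficiency. The constants are large, and we have not determined their order as $q_0\to1$. The factor $\Lambda_*^2$ in (3) may not be necessary. The case $q=1/2$ with only the responses contaminated is not covered by our lower bound.

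## Appendix A. Proofs

### A.1. Propagation of smallness

Put $\gamma=1/(3d)$, $\kappa=3(3+1/\gamma)=9(d+1)$ and $\lambda=\kappa^2$. Lemma 1 is a version of a standard inequality of Remez type, compare Kovrijkine (2001). The reduction to a segment in Lemma 2 is due to Brudnyi and Ganzburg (1973). The idea of spreading smallness through successive approximants comes from the theory of quasianalytic functions, see Borichev et al. (2004). We need a local, discrete form with the length scale (2).

**Lemma 1.** *Let $0<\theta\le1$ and $R=4(32/\theta)^\gamma$. Let $\varphi$ be entire with $|\varphi|\le1$ on $|z|\le R$. If $Z\subset[0,1]$ has measure at least $\theta$, then $|\varphi(0)|^{\kappa/3}\le\sup_Z|\varphi|$.*

**Proof.** We may assume $|\varphi(0)|=e^{-a}>0$. Let $z_1,\ldots,z_\nu$ be the zeros in $|z|\le2$, with multiplicity. Jensen's formula gives $\nu\log(R/2)\le a$, so $(32/\theta)^\nu\le e^{a/\gamma}$.

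The function $\psi(z)=\varphi(z)/\prod_i(z-z_i)$ is bounded by one on $|z|\le R$, has no zeros in $|z|\le2$, and satisfies $|\psi(0)|\ge e^{-a}2^{-\nu}$. Harnack's inequality for $-\log|\psi|$ gives $|\psi|\ge e^{-3a}8^{-\nu}$ on $[0,1]$. By the inequality of Pólya (1928), a monic polynomial of degree $\nu$ has supremum modulus at least $(\theta/4)^\nu$ on any real set of measure $\theta$. Hence $\sup_Z|\varphi|\ge e^{-3a}(\theta/32)^\nu\ge e^{-(3+1/\gamma)a}$. ∎

In the next two lemmas, $g$ is a difference of two members of $\mathcal F$, $\|g\|\le U$ and $0<\theta\le1$.

**Lemma 2.** *There are $c_1,K_1>0$, depending only on $d$, with the following property. Let $A\ge3\kappa$ and $u=Ue^{-A}$. Let $W\subset\mathbb R^d$ be a cube of side $y\le c_1\theta^\gamma A/D(u)$. Suppose that one of the following holds.*

(a) *We have $|g|\le2u$ on a fraction at least $2^{-d}$ of the volume of $W$.*

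(b) *The cube $W$ is a union of bins, $yN\ge K_1A/\theta$, and a fraction at least $\theta$ of these bins contain a point where $|g|\le2u$.*

*Then $|g|\le Ue^{-A/\kappa}$ on $W$.*

**Proof.** Write $D=D(u)$, $\theta'=\theta/(2^dd)$ and $R=4(32/\theta')^\gamma$. Choose $c_1\le1$ so that the bound on $y$ implies $2\pi dDyR\le A/\kappa$. There is $p\in\mathcal T_D$ with $\|g-p\|\le2u$, and $\|p\|\le3U$. By Bernstein's inequality, the $r$th derivative of $p$ along a vector $w$ is at most $3U(2\pi D|w|_1)^r$.

We first show that $|p|\le11u$ on a set $S\subset W$ of relative volume at least $2^{-d}\theta$. This is immediate in case (a). In case (b), let $r=\lceil A\rceil$, and let $p_0$ be the Taylor polynomial of $p$ of degree $r-1$ at the center of $W$. On $W$,
$$|p-p_0|\le3U(e\pi dDy/r)^r\le3u.$$
Hence $|p_0|\le7u$ at the points in (b). Each bin containing such a point either lies in $\{|p_0|\le8u\}$ or meets the zero set of the nonzero polynomial $p_0^2-64u^2$.

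By Wongkew (1993), the zeros in a unit cube of a nonzero polynomial of degree at most $b$ have a $t$-neighborhood of volume at most $C_d\sum_{j=1}^d(bt)^j$. So the bins of the second kind form a fraction at most $C_d'A/(yN)$ of $W$. This is at most $\theta/2$ for large $K_1$, which gives $S$.

Now fix $x\in W$. By polar coordinates at $x$, there is a segment $\{x+zw:0\le z\le1\}\subset W$ on which $S$ has relative length at least $\theta'$. Since $|w|_1\le dy$, the derivative bounds show that
$$\varphi(z)=p(x+zw)/(3Ue^{A/\kappa})$$
is bounded by one on $|z|\le R$. Lemma 1 gives $|\varphi(0)|\le(4e^{-A})^{3/\kappa}\le2e^{-3A/\kappa}$. Therefore $|g(x)|\le8Ue^{-2A/\kappa}\le Ue^{-A/\kappa}$. ∎

**Lemma 3.** *There are $c_0\in(0,1)$ and $K_0\ge1$, depending only on $d$, with the following property. Let $a\ge3$, and let $I\subset[0,1)^d$ be a dyadic cube of side $h$ such that*
$$h\le c_0\theta^\gamma\ell(k,Ue^{-\lambda a}),\qquad hN\ge K_0a/\theta,\qquad N\ge K_0\theta^{-1-\gamma}D(k). \tag{6}$$
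*If a fraction at least $\theta$ of the bins of $I$ contain a point where $|g|\le2k$, then $|g|\le Ue^{-a}$ on $I$.*

**Proof.** Take $c_0=c_1/(4\kappa)$ and write $D_A=D(Ue^{-A})$, which is nondecreasing in $A$. By (6), there is $T\in(\lambda a,\log(U/k)]$ with
$$h=c_0\theta^\gamma\int_{\lambda a}^T\frac{dA}{D_A}.$$
Let $A_i=T\kappa^{-i}$ for $0\le i\le i_*$, where $i_*$ is the last index with $A_i\ge\kappa a$. Let $y_i$ be the largest power of $1/2$ not exceeding $\min(h,c_1\theta^\gamma A_i/D_{A_i})$. Since $A_{i_*}<\lambda a$, either some $y_i$ equals $h$, or
$$\frac12\sum_iy_i\ge\frac{c_1\theta^\gamma}4\sum_i\frac{A_i}{D_{A_i}}\ge\frac{c_1\theta^\gamma}{4\kappa}\int_{\lambda a}^T\frac{dA}{D_A}=h. \tag{7}$$

For large $K_0$ we have $y_iN\ge\max(1,K_1A_i/\theta)$. Indeed, if $y_i<h$, then $y_iN\ge c_1K_0A_i/(2\theta)$. If $y_i=h$, we combine $hN\ge c_0K_0(T-\lambda a)/\theta$ with $hN\ge K_0a/\theta$.

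Put $s_{-1}=0$. We construct cubes $V_i\subset I$, of side $s_i\ge\min(h,s_{i-1}+y_i/2)$, on which $|g|\le Ue^{-A_i/\kappa}$.

Suppose first that $s_{i-1}<y_i/2$. In some dyadic subcube of side $y_i$, a fraction at least $\theta$ of the bins contain a point with $|g|\le2k\le2Ue^{-A_i}$. By Lemma 2(b), we may take this subcube as $V_i$.

Suppose next that $s_{i-1}\ge y_i/2$. Take any cube $V_i$ of side $\min(h,s_{i-1}+y_i/2)$ with $V_{i-1}\subset V_i\subset I$. Each point of $V_i$ lies in a cube of side $y_i$ that has at least $2^{-d}$ of its volume in $V_{i-1}$. Since $|g|\le Ue^{-A_i}$ on $V_{i-1}$, Lemma 2(a) gives the required bound.

In both cases $y_i=h$ implies $s_i=h$. Together with (7), this gives $V_{i_*}=I$. Finally, $A_{i_*}/\kappa\ge a$. ∎

### A.2. Proof of Theorem 1

*Step 1: constants and the good event.* Choose $0<\eta\le1/14$ with
$$(1-\eta)(1-2\eta)(1-q_0)(L_0+1)>1.$$
Put $\theta_0=\eta/L_0$, $\ell^*=1/(c_0\theta_0^\gamma)$, $\rho=1+1/(2\lambda)$ and $B=30^\lambda$.

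Call the observations outside $O$ inliers. For $c_*$ small enough, depending only on $q_0$, Chernoff's inequality and a union bound give an event of probability at least $1-1/n$ on which every bin contains

- at least $M$ inliers in the band of $m$,
- at most $(1+\eta)(1-q)n/N^d\le5M/4$ inliers in total, and
- at most $2\Lambda n/N^d$ observations.

We work on this event. By (3), we may assume that $N/\{\Lambda_*^2D(k)\}$ exceeds any prescribed constant.

The function $m$ is feasible, and feasibility is an open condition. Hence the countable dense set contains a feasible $m'$ with $\|m'-m\|\le k$. By maximality, the tree has a path $f_J,\ldots,f_0$ with $\|f_j-m'\|\le Bv_j$. We bound the weights along this path.

*Step 2: the levels.* Write $\ell_j=\ell(k,v_j)$ and $a_j=\log(4v_{j+1}/v_j)$. We claim that
$$\ell_j\ge\rho^{-1}\ell(k,v_{j+1}/e^2),\qquad 3\le a_j\le4D(k)\ell_j,\qquad \ell(k,2Bv_{j+1}e^{-\lambda a_j})\ge\ell_j/2. \tag{8}$$
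The function $t\mapsto\ell(k,ke^t)$ is convex, vanishes for $t\le0$, and has slope at least $1/D(k)$ for $t>0$. Let $t_j=\log(v_j/k)\ge1$ and $\Delta=t_{j+1}-t_j$.

Either $\Delta=2$ or $\ell_{j+1}=\rho\ell_j$, and the first claim holds in both cases. Convexity gives $\Delta\le\max\{2,(\rho-1)t_j\}$, so $a_j\le4t_j\le4D(k)\ell_j$.

For the third claim, note that $2Bv_{j+1}e^{-\lambda a_j}\ge v_je^{-\lambda(\Delta-2)}$. This settles the case $\Delta=2$. In the other case, convexity gives
$$\ell(k,v_je^{-\lambda\Delta})\ge\ell_j-\lambda(\ell_{j+1}-\ell_j)=\ell_j/2.$$

*Step 3: counting and the top level.* We use the inclusion–exclusion count that is standard in list decoding. Say that two functions meet in a bin if they differ by at most $2k$ at some point of it. If they do not meet, their bands share no observation in that bin.

Let $I$ be a union of bins. Suppose that each pair among $p$ feasible functions meets in a fraction at most $\theta$ of the bins of $I$. In each bin, count only the functions that meet no earlier function. This shows that the union of their bands contains at least
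$$MN^d|I|\{p-\theta p(p-1)/2\} \tag{9}$$
observations over $I$.

Let $g$ be the difference of two distinct nodes at level $J$, and put $U=\|g\|>Bv_J$. Then (6) holds with $h=1$, $a=3$ and $\theta=\theta_0$. The conclusion of Lemma 3 is false for this $U$, so the two nodes meet in a fraction less than $\theta_0$ of all bins. With $p=L_0+1$, the quantity (9) would exceed $n$ by the choice of $\eta$. Hence level $J$ has at most $L_0$ nodes.

*Step 4: the number of children.* Let $j_0$ be the largest $j\le J$ with $v_j\le e^2\delta$, and fix $j_0\le j<J$. By (8), $\ell_j\ge\ell(k,\delta)/\rho$. Put
$$O_j=\{i\in O:|Y_i-m(X_i)|\le3Bv_{j+1}\}.$$
Every outlier in the band of a child of $f_{j+1}$ belongs to $O_j$. For a cube $I$, let
$$w(I)=\#\{i\in O_j:X_i\in I\}/(MN^d|I|).$$

Let $h_j$ be the largest power of $1/2$ not exceeding $\ell_j/(12\ell^*)$, and divide $[0,1)^d$ into dyadic cubes of side $h_j$. These are unions of bins, because $\ell_j\ge1/D(k)$. Fix one such cube $I$ and put $\bar w=\max\{1,w(I)\}$. The bound on the bin counts and the trivial bound $|O_j|\le n$ give $\bar w\le C\Lambda_*$.

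Divide $I$ into $s^d$ equal subcubes, where $s$ is the largest power of two with $s^{2d}\le\bar w$. Put $\theta=\bar w^{-3/2}/24$. Each subcube $I'$ has $w(I')\le\bar w^{3/2}$, so
$$\theta\le1/[8\{2+w(I')\}]. \tag{10}$$
Its side satisfies
$$\bar w^{-1/2}h_j\le h_j/s\le6\theta^\gamma h_j\le c_0\theta^\gamma\ell_j/2 .$$
By (8), and because $N/\{\bar w^2D(k)\}$ is large, all three conditions in (6) hold for $I'$ with $U=2Bv_{j+1}$ and $a=a_j$. Here $Ue^{-a}=Bv_j/2$.

Choose a maximal set of children that is $(Bv_j/2)$-separated in the supremum norm on $I'$. Call its members representatives, and let $p$ be their number. By Lemma 3, each pair meets in a fraction less than $\theta$ of the bins of $I'$. Writing $w=w(I')$, we obtain from (9) that
$$p'-\theta p'(p'-1)/2\le5/4+w\qquad\text{for all integers }1\le p'\le p.$$
If $p\ge2$, then $p'=2$ and (10) give $w>1/2$. By (10), the value $p'=\lfloor5/2+2w\rfloor+1$ violates the inequality, so $p\le5/2+2w$. In all cases, therefore, $p\le1+5w$.

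On each subcube, every child is within $Bv_j/2$ of a representative. Two children with the same representatives on all subcubes are within $Bv_j$ of each other, and hence are equal. The average of $w(I')$ over the subcubes of $I$ is $w(I)$. By concavity,
$$\sum_{I'\subset I}\log\{1+5w(I')\}\le\bar w^{1/2}\log\{1+5w(I)\}\le5w(I).$$
Summing over $I$, the logarithm of the number of children of $f_{j+1}$ is at most $C|O_j|/(n\ell_j^d)$.

*Step 5: summation.* If $i\in O_j$ and $j_0\le j<J$, then the first part of (8) gives
$$\ell_j\ge\rho^{-1}\ell\big(k,\max\{\delta,|Y_i-m(X_i)|/(3e^2B)\}\big).$$
Since $\ell_{j+1}\ge\rho\ell_j$, the contributions of a given outlier are bounded by a geometric series in $j$. Under (4), the weight of $f_{j_0}$ is therefore at most $L$. Siblings have equal weights, so the last node on the path with weight at most $L$ is reported. Its distance from $m$ is at most $Bv_{j_0}+k\le2e^2B\delta$. ∎

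### A.3. Proof of Theorem 2

(a) Take $k=k_0\sigma$ and $\delta\ge ek_0^2\sigma$. Monotonicity of $D$ gives $D(k)\le D(\sigma)$ and $\ell(k,\delta)\ge\ell(\sigma,\delta)/2$. By Markov's inequality, $|O|\le6qn$ with probability at least $5/6$. Now apply Theorem 1.

(b) We construct one distribution that is compatible with many separated functions. Repeated convolution of uniform densities is the classical source of smooth bumps (Hörmander, 1990, Section 1.3). Matching several contaminated laws through the maximum of their densities is also known, see Diakonikolas et al. (2026, Lemma 3.3).

*The kernels.* Let $f_\epsilon$ be the density of $\epsilon$ and let $V$ be its total variation. Fix $\vartheta=\min\{1/8,1/(8V)\}$. Let $t=\lfloor\log(\delta/\sigma)\rfloor\ge1$ and $D_i=D(\delta e^{-i})$ for $1\le i\le t$. Then $\sum_{i=1}^t1/D_i\le\ell(\sigma,\delta)$.

Let $\Phi_i\in\mathcal T_{D_i}$ be a product of Jackson kernels. It is a probability density on $[-1/2,1/2)^d$ with $\int|x|_1\Phi_i(x)\,dx\le C_d/D_i$ (DeVore and Lorentz, 1993, Chapter 7). Let $b_i$ be the uniform density on the centered cube of side $2C_d/(\vartheta D_i)$. The sum of these sides is at most $s=2C_d\ell(\sigma,\delta)/\vartheta$.

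Let $0<q'\le q$ and $p=\lfloor q'(6s)^{-d}\rfloor$. We take $q'=q$ here and use a smaller value for Theorem 4. We may assume $p\ge1$, so $s\le1/6$.

Translating a uniform density on a cube of side $w$ by $x$ changes it by at most $2|x|_1/w$ in $L_1$. Hence $\|b_i-\Phi_i*b_i\|_1\le\vartheta$, where convolutions are periodic. Define
$$\Gamma_i=(b_1-\Phi_1*b_1)*\cdots*(b_i-\Phi_i*b_i)*b_{i+1}*\cdots*b_t,\qquad 0\le i\le t .$$
Then $\|\Gamma_i\|_1\le\vartheta^i$, and $\Gamma_0$ is a density supported in the centered cube of side $s$. Expanding the product shows that $\Gamma_0-\Gamma_i\in\mathcal T_{D_i}$, where we set $D_0=1$.

*The functions.* Choose $p$ disjoint cubes $G_1,\ldots,G_p$ of side $3s$ in $[0,1)^d$. Their union $G$ has volume at most $q'/2$. For $\omega\in\{0,1\}^p$, let $S_\omega$ equal $\omega_l$ on the cube of side $2s$ concentric with $G_l$, and zero elsewhere. Set
$$m_\omega=(\delta/6)\,S_\omega*(\Gamma_0-\Gamma_t).$$
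If $0\le i<t$ and $D_i\le r<D_{i+1}$, then
$$\operatorname{dist}(m_\omega,\mathcal T_r)\le(\delta/6)\|\Gamma_i-\Gamma_t\|_1\le\delta e^{-i-1}<E_r .$$
For $r\ge D_t$ the distance is zero. Hence $m_\omega\in\mathcal F$. If $\omega_l\ne\omega_l'$, then on the central cube of side $s$ in $G_l$,
$$|m_\omega-m_{\omega'}|\ge(\delta/6)(1-2\vartheta)\ge\delta/8. \tag{11}$$

*The common distribution.* As $\omega$ varies, $(\delta/6)S_\omega*\Gamma_0(x)$ takes at most two values for $x\in G$ and only the value zero elsewhere. It differs from $m_\omega(x)$ by at most $\xi(x)=(\delta/6)(1_G*|\Gamma_t|)(x)$. Since $\delta\vartheta^t/6\le2\vartheta\sigma$, we have $\xi\le2\vartheta\sigma$ and $\int\xi\le2\vartheta\sigma|G|$.

Bounded variation gives $\int\sup_{|z|\le a}f_\epsilon(y-z)\,dy\le1+2aV$. Thus the envelope
$$H(x,y)=\max_\omega\sigma^{-1}f_\epsilon[\{y-m_\omega(x)\}/\sigma]$$
satisfies
$$\int H(x,y)\,dy\le\{1+1_G(x)\}\{1+2V\xi(x)/\sigma\}\le2(1+4V\vartheta)\le3, \tag{12}$$
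and
$$\iint H\le1+|G|(1+8V\vartheta)\le1+q'\le1/(1-q).$$

Let $P$ have density $(1-q)H$ plus the multiple of the uniform density on $[0,1)^d\times[0,4]$ that makes the total mass one. Its covariate density is at most $4$, and $P\ge(1-q)P_{m_\omega}$ for every $\omega$. So the same $P$ has the form (1) for all $2^p$ functions.

By (11), no function is within $\delta/17$ of two of the $m_\omega$. A valid list covers each $m_\omega$ with probability at least $2/3$ under $P$. Its expected size is therefore at least $(2/3)2^p$, as claimed.

If $q>1/2$, decrease $\vartheta$ so that $2(1+4V\vartheta)\le1/(1-q)$. By (12), the remaining mass can then be added separately at each $x$ to make $X$ uniform under $P$. This proves the claim for every $\Lambda\ge1$.

Finally, consider $L_1$ loss. We have $ps^d\ge q6^{-d}/2$. By (11), two of the $m_\omega$ that lie within $L_1$ distance $cq\delta$ of one function differ in at most $p/4$ coordinates. By Hoeffding's inequality, one function thus covers at most $2^pe^{-p/8}$ of them, and the list size is at least $(2/3)e^{p/8}$. ∎

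### A.4. Proof of Theorem 3

We have $1/D(u)=\sum_{r:E_r\le u}1/\{r(r+1)\}$, so
$$\ell(0,1)=\sum_{r\ge1}\frac{\log^+(1/E_r)}{r(r+1)} .$$
Thus (c) is equivalent to $\ell(0,1)=\infty$.

Assume (c) and take $q_0=q$. Choose $k_n\ge k_0\sigma_n$ tending to zero so slowly that $D(k_n)^d=o(n/\log n)$. There are $\delta_n\to0$ with $\delta_n\ge ek_n$ and $\ell(k_n,\delta_n)\to\infty$. For large $n$, both (3) and (4) hold with $L=L_0+1/2$. Theorem 1 gives (b), which implies (a).

If (c) fails, then $\ell(\sigma_n,\delta)\le\ell(0,\delta)\to0$ as $\delta\to0$. Given any $L$, Theorem 2(b) provides a fixed $\delta>0$ with $L_n(c\delta)>L$ for all large $n$. Hence (a) fails. ∎

### A.5. Proof of Theorem 4

Take $k=k_0\sigma$ as in A.3. For $v\ge ek$, integration over $[v/e,v]$ gives $\ell(k,v)\ge c\min(v,1)^{1/\beta}$. Split the outlier residuals into dyadic ranges and use (5). The expectation of the right side of (4) is then at most
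$$C+C\sum_{j\ge0:\,2^j\delta\le1}(2^j\delta)^{1-d/\beta}.$$
This is bounded if $\beta>d$, and it is at most $C\delta^{1-d/\beta}$ if $\beta<d$. Markov's inequality and Theorem 1 give both upper bounds.

For the lower bound, use the construction in A.3 with $q'=q\delta/2$. The outlier law $\{P-(1-q)P_{m_\omega}\}/q$ is the sum of two parts. The part coming from the envelope has mass at most $q'/q=\delta/2$. The uniform part gives mass at most $u/2$ to $\{|y-m_\omega(x)|\le u\}$. Hence (5) holds for every $\omega$. Since $\ell(\sigma,\delta)\le\beta\delta^{1/\beta}$, we have $p\ge\lfloor c\delta^{1-d/\beta}\rfloor$, and the list size is at least $(2/3)2^p$. ∎
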